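# Covert Communication with a Fading Jammer: Exact Throughput over Many Long Fades and an $n^{3/4}$ Law over a Few Gauss–Markov Fades

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over $n$ channel uses when an uninformed jammer emits Gaussian noise of constant power over Rayleigh fading links with coherence time $B=n/M$. Covertness is measured in total variation, the secret key is unlimited, and only the intended receiver knows his fading. Under block fading with $M\to\infty$, the covert throughput is $\Theta(n/\sqrt M)$ for every growth rate of $M$. If also $B/\log n\to\infty$, we find the leading constant explicitly in the limit of small decoding error. Under the same conditions we find the constant when the jammer's links are Gauss–Markov and the transmitter's links do not fade. Finally, suppose that all links are Gauss–Markov, $M$ is fixed, and the covertness and error tolerances are sufficiently small constants. Then the throughput is $\Theta(n^{3/4})$, so the positive rate known for finitely many fading blocks is lost. The lower bounds hold against every detector and the converses hold for every code.

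## I. Introduction

In covert communication, Alice must deliver a message to Bob while an adversary, Willie, remains unable to tell whether she transmitted. Over additive Gaussian noise she can send $\Theta(\sqrt n)$ nats in $n$ channel uses [1], and sharp constants are known for the basic memoryless channels [2]–[4]. Rayleigh fading alone does not change this order. For fast fading this was shown in [5], and Qi and Koch recently found the constant [6]. Ramtin, Goeckel and Towsley [7] proved the square root law for any growing number $M$ of fading blocks.

Fading matters more when it acts on a jammer, because Willie then does not know what background power to expect. Sobers et al. [8] showed that, with a fixed number of blocks, Alice can use constant power and so obtain a positive rate at any fixed outage probability. Goeckel et al. [9] gave upper and lower bounds when the number of changes in the background grows with $n$. Huang, Deng and Wang [10] optimized the power of Gaussian signaling over several blocks. The main difficulty is that Willie's optimal test is not a power detector. In [7], the jammer with block fading is left open, as is temporally correlated fading.

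We address both questions, for a jammer of constant power, an unlimited key, and a Bob who knows his own fading. Let $B=n/M$ be the coherence time and let $\delta$ be the allowed total variation distance. Put $\theta_\delta=2\Phi^{-1}((1+\delta)/2)$, where $\Phi$ is the standard normal distribution function.

1. **Block fading on all links.** If $M\to\infty$, the throughput is $\Theta(n/\sqrt M)$. If also $B/\log n\to\infty$, it is asymptotic to $\theta_\delta\Gamma_1n/\sqrt M$ as the decoding error vanishes, with $\Gamma_1$ given in (2).
2. **Gauss–Markov fading on the jammer's links, none on Alice's.** If $M\to\infty$ and $B/\log n\to\infty$, the same formula holds with the constant $\Gamma_2$ in (3).
3. **Gauss–Markov fading on all links.** For fixed $M$ and sufficiently small tolerances, the throughput is $\Theta(n^{3/4})$.

A power detector already suggests the scale $n/\sqrt M$, and we claim no priority for that upper bound. Our contributions are the exact constants, the schemes that attain them, and the $n^{3/4}$ law.

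The constants come from one function $T$ of the received power. Willie can use $T$ to estimate, without bias, the information that reaches Bob. Alice can choose a random power for which the likelihood ratio is affine in $T$. These two facts make the bounds meet. Under Gauss–Markov fading, Willie can also compare the local fluctuation of the received power with its level. Alice can preserve the relation between the two if she knows her gain to Willie. When that gain fades, the comparison yields the third result.

Several ideas are borrowed. Sparse signaling and converses that isolate low-weight codewords are standard [1]–[4], and $\theta_\delta$ arises as in [4]. The second scheme uses the additivity of squared Bessel-type diffusions, due to Shiga and Watanabe [11]. The third result is inspired by volatility estimation from noisy data, where the rate $n^{-1/4}$ was found by Gloter and Jacod [12]. Our detector there adapts the pre-averaging method of [13].

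Section II gives the model, Section III the theorems and proofs, and Section IV some values of the constants. Section V concludes.

## II. Problem Definition and Framework

### A. System Overview

Alice sends $f\in\mathbb C^n$ under $\mathrm H_1$, and $f=0$ under $\mathrm H_0$. Willie and Bob respectively receive
$$Z_i=h_if_i+g_iJ_i+N_i,\qquad V_i=h_i'f_i+\sqrt\beta\,g_i'J_i+N_i'. \tag{1}$$
The jamming symbols $J_i$ and the noises $N_i,N_i'$ are independent circular Gaussian variables with variances $1$, $\sigma^2>0$ and $\gamma>0$. This is the fading channel of [8] after rescaling. With distances $d_{x,y}$, path-loss exponent $\alpha$, jammer power $P_j$ and noise power $\sigma_b^2$ at Bob,
$$\beta=\Big(\frac{d_{a,b}d_{j,w}}{d_{a,w}d_{j,b}}\Big)^{\alpha},\qquad \gamma=\frac{\sigma_b^2}{P_j}\Big(\frac{d_{a,b}d_{j,w}}{d_{a,w}}\Big)^{\alpha}.$$

The fading coefficients are samples, such as $g_i=g(i/B)$, of four processes that are independent of each other and of everything else. A codeword thus occupies the time interval $[0,M]$.

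A *block fading* process takes i.i.d. $\mathcal{CN}(0,1)$ values on the intervals $(k-1,k]$. In this case $B$ and $M$ are integers. A *Gauss–Markov* process is the stationary solution of $dg=-\frac12g\,dt+d\omega$, where $\omega$ is complex Brownian motion with $\mathbb E|\omega(t)|^2=t$. Its samples form a first-order autoregression with $\mathcal{CN}(0,1)$ marginals. We consider three models.

- **Model 1:** all four processes are block fading.
- **Model 2:** $g,g'$ are Gauss–Markov, and $h=h'=1$.
- **Model 3:** all four processes are Gauss–Markov.

Bob knows $h'$ and $g'$. Alice and Willie know only the statistics of the fading. We write
$$X=|g|^2,\qquad H=|h|^2,\qquad R=(\gamma+\beta|g'|^2)^{-1},\qquad S=|h'|^2R.$$

### B. Covert Rate Asymptotics and Objectives

The message is uniform on $K$ values. The codeword is an arbitrary function of the message and of a key shared with Bob. Neither the key length nor Alice's power is constrained. Willie knows the scheme but not the key.

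A code is $\delta$-covert if every test satisfies $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\delta$. Equivalently, the two laws of $(Z_1,\dots,Z_n)$ are within total variation distance $\delta$. For $\epsilon,\delta\in(0,1)$, let $L(n,\epsilon,\delta)$ be the supremum of $\log K$ over $\delta$-covert codes with average decoding error at most $\epsilon$. Our objective is the growth of $L$. Note that $n/\sqrt M=\sqrt{nB}=B\sqrt M$.

Logarithms are natural, $\|f\|$ is the Euclidean norm, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. Constants $C$ may change from line to line. They depend on neither $n$ nor the codeword.

## III. Main Results

After three lemmas, we prove matching bounds for Models 1 and 2, and then for Model 3.

### A. Preliminaries

Define
$$w(u)=\mathbb Ee^{-u/R}=\frac{e^{-\gamma u}}{1+\beta u},\qquad w_0=\int_0^\infty w(u)\,du=\mathbb ER,$$
$$\varphi(y)=\mathbb E\log(1+yR),\qquad T=\varphi-\varphi'.$$
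Since $R\le1/\gamma$, both $T'$ and $T''$ are bounded on $[0,\infty)$. Bob's ergodic capacity at power $a$ is $c(a)=\mathbb E\log(1+aS)=\mathbb E\varphi(aH)$. The two constants are
$$\Gamma_1^2=\int_0^\infty\!\!\int_0^\infty\frac{w(u)w(v)}{1+u+v}\,du\,dv, \tag{2}$$
$$\Gamma_2^2=\int_0^\infty\!\!\int_0^\infty\frac{2w(u)w(v)}{uv}\log\Big(1+\frac{uv}{1+u+v}\Big)du\,dv. \tag{3}$$
We write $\Gamma$ for $\Gamma_1$ in Model 1 and for $\Gamma_2$ in Model 2.

**Lemma 1.** *Let $X,X'$ be unit exponentials and let $U$ have density $w/w_0$, all independent. Put $\xi=X'/(1+U)$.*

*(a) $\mathbb ET(X+y)=\varphi(y)$ for all $y\ge0$. In particular, $\mathbb ET(X)=0$.*

*(b) The law of $X+\xi$ has density $1+T/w_0$ with respect to the law of $X$.*

*(c) $\mathbb ET(X)^2=\Gamma_1^2$. For Gauss–Markov fading, $\int_{\mathbb R}\mathbb E[T(X(0))T(X(t))]\,dt=\Gamma_2^2$.*

*Proof.* Frullani's integral gives $\varphi(y)=\int_0^\infty(1-e^{-uy})w(u)\,du/u$. Hence
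$$T(x)=\int_0^\infty s_u(x)w(u)\,du,\qquad s_u(x)=\frac{1-(1+u)e^{-ux}}u,$$
with $|s_u(x)|\le1+x$. Part (a) follows from $\mathbb Es_u(X+y)=(1-e^{-uy})/u$.

Given $U=u$, the Lebesgue density of $X+\xi$ is $\frac{1+u}u(1-e^{-ux})e^{-x}=(1+s_u(x))e^{-x}$. Averaging over $U$ gives (b).

For (c), put $r=e^{-|t|}$. The Gaussian integral $\mathbb Ee^{-uX(0)-vX(t)}=[(1+u)(1+v)-uvr]^{-1}$ gives
$$\mathbb E[s_u(X(0))s_v(X(t))]=\frac r{(1+u)(1+v)-uvr}. \tag{4}$$
Setting $t=0$ yields (2), and integrating over $t$ yields (3). ∎

A *cell* is a set of consecutive symbols $\{i_1,\dots,i_2\}$. It occupies the times $((i_1-1)/B,i_2/B]$. In Model 1 the cells are always the fading blocks.

**Lemma 2.** *Consider consecutive cells with at least $\ell$ symbols each. Let $G_j$ depend only on the fading during cell $j$ and on auxiliary variables that are independent across cells and independent of the fading. Then*
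$$\operatorname{Var}\sum_jG_j\le C(1+B/\ell)\sum_j\mathbb EG_j^2.$$

*Proof.* In Model 1 the terms are independent. For Gauss–Markov fading, the Markov property and Gebelein's inequality [14] show that square-integrable functions of two time intervals at distance $t$ have correlation at most $e^{-t/2}$. Condition on the fading. For $j<k$ we obtain
$$|\operatorname{Cov}(G_j,G_k)|\le e^{-(k-j-1)\ell/(2B)}\|G_j\|_2\|G_k\|_2 .$$
Summing the geometric series proves the claim. ∎

For a cell $j$ with $\ell_j$ symbols, define Alice's power and Willie's power estimate by
$$a_j=\frac1{\ell_j}\sum_{i\in j}|f_i|^2,\qquad \hat X_j=\frac1{\ell_j}\sum_{i\in j}|Z_i|^2-\sigma^2.$$
Write $g_iJ_i+N_i=\sqrt{\sigma^2+X_i}\,z_i$, where the $z_i$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the fading. For fixed $f$, expanding the square gives
$$\hat X_j=\hat X_j^0+Y_j+\chi_j,\qquad Y_j=\frac1{\ell_j}\sum_{i\in j}H_i|f_i|^2, \tag{5}$$
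where $\hat X_j^0$ is the value for $f=0$. Given the fading, the cross term $\chi_j$ is centered Gaussian with variance
$$\frac2{\ell_j^2}\sum_{i\in j}H_i|f_i|^2(\sigma^2+X_i). \tag{6}$$
Negating the $z_i$ in cell $j$ negates $\chi_j$ and fixes all other terms on the right of (5). We call this the *sign symmetry*.

We next record two coding bounds. For a power profile $b\in[0,\infty)^n$, let $Q_b$ be the law of Bob's output, given his fading, under independent $\mathcal{CN}(0,b_i)$ inputs. When $f$ is sent, its log-likelihood ratio against $Q_b$ is
$$\imath(f,b)=\sum_i\Big[\log(1+b_iS_i)+\frac{S_i|f_i|^2-b_iS_i|\nu_i|^2+2\operatorname{Re}(\sqrt{R_i}h_i'f_i\bar\nu_i)}{1+b_iS_i}\Big]. \tag{7}$$
Here the normalized noises $\nu_i$ are i.i.d. $\mathcal{CN}(0,1)$ and independent of the fading.

**Lemma 3.** *(a) Let the key consist of a random profile $b$ and $K$ codewords drawn independently from $\prod_i\mathcal{CN}(0,b_i)$. For every $\lambda$, some decoder has error at most $\mathbb P(\imath\le\lambda)+Ke^{-\lambda}$. Given $b$ and the fading, the terms of (7) are independent, with means $\log(1+b_iS_i)$ and variances at most $2b_iS_i$.*

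*(b) Suppose a test has $\mathbb P_{FA}\le p_0$ and detects each $f$ outside a set $\mathcal L$ with probability at least $p_1$. Assign a profile $b(f)$ to each $f\in\mathcal L$, using at most $\Pi$ profiles. Then every $\delta$-covert code with error at most $\epsilon$ satisfies, for every $\lambda$,*
$$p_1-p_0\le\delta+\epsilon+\sup_{f\in\mathcal L}\mathbb P\big(\imath(f,b(f))>\lambda\big)+\Pi e^\lambda/K.$$

*Proof.* Part (a) is Shannon's threshold decoding bound (see [15]). Direct computation gives the variance $2b_iS_i/(1+b_iS_i)$.

For (b), covertness implies $\mathbb P(f\in\mathcal L)\ge p_1-p_0-\delta$. Fix the key and Bob's fading, and let $E_1,\dots,E_K$ be the disjoint decoding sets. The probability that $f\in\mathcal L$, $\imath\le\lambda$ and decoding succeeds is at most $K^{-1}e^\lambda\sum_b\sum_mQ_b(E_m)\le\Pi e^\lambda/K$. Averaging and combining the two bounds proves the claim. ∎

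### B. Lower Bound

**Theorem 1 (Lower bound).** *Let $M\to\infty$. In Model 1 with any $B$, and in Model 2 with $B\to\infty$, for all $\epsilon,\delta\in(0,1)$,*
$$\liminf_{n\to\infty}\frac{L(n,\epsilon,\delta)}{n/\sqrt M}\ge\theta_\delta\Gamma.$$

*Proof.* Divide time into $F=\lfloor M/D\rfloor$ frames of fixed length $D$. Alice is silent in any leftover time. She activates each frame independently with probability $p$, draws an independent power profile for each active frame, and uses the code of Lemma 3(a).

Given the received power $X_i+b_iH_i$, Willie's samples are independent $\mathcal{CN}(0,\sigma^2+X_i+b_iH_i)$. The same conditional law applies under $\mathrm H_0$, with $b=0$. By data processing, we may let Willie observe the received power itself.

*Step 1: the profile in Model 1.* Take $D=1$. In an active block, Alice uses the constant power $1/(1+U)$. Her received power $H/(1+U)$ has the law of $\xi$. By Lemma 1(b), the total received power in an active frame has likelihood ratio
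$$1+\frac{\Psi}{w_0D}, \tag{8}$$
with $\Psi=T(X)$. In this model we also put $\Theta=T(X)$.

*Step 2: the profile in Model 2.* The process $X$ is reversible and solves $dX=(1-X)\,dt+\sqrt{2X}\,d\omega_1$ for a real Brownian motion $\omega_1$. Draw $\tau$ uniformly from $[0,D]$ and set $A(\tau)=\xi$. From $\tau$, run independently forward and backward the Feller branching diffusion
$$dA=-A\,dt+\sqrt{2A}\,d\omega_2,$$
which is absorbed at zero.

In either direction, $X+A$ has drift $1-(X+A)$ and quadratic variation $2(X+A)\,dt$. It therefore solves the equation of $X$, whose solution is unique in law. This is the additivity property of [11]. Consequently, conditioned on its value at $\tau$, the path $X+A$ has the same law as $X$ conditioned on that value. By Lemma 1(b), given $\tau$, the likelihood ratio of the whole path is
$$1+T(X(\tau))/w_0. \tag{9}$$

We now confine the profile to its frame. Say that it *escapes* if $A(0)>0$ or $A(D)>0$, and let $q_\tau$ be the probability of escape given $\tau$. The transition law of $A$ satisfies
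$$\mathbb E[e^{-\lambda A(\tau\pm s)}\mid\xi]=\exp\Big(-\frac{\xi\lambda e^{-s}}{1+\lambda(1-e^{-s})}\Big).$$
Letting $\lambda\to\infty$ and using $\mathbb E\xi\le1$ gives $\mathbb P(A(\tau\pm s)>0)\le\min\{1,(e^s-1)^{-1}\}$. Thus $q_\tau\le4e^{-\min(\tau,D-\tau)}$.

Let $\rho_\tau$ be the density of $\mathbb P(X+A\in\cdot\,,\text{ escape}\mid\tau)$ with respect to the law of $X$ on $[0,D]$. It has mean $q_\tau$ and is bounded above by (9). Hence
$$\mathbb E\rho_\tau^2\le(\mathbb E\rho_\tau\;\mathbb E\rho_\tau^3)^{1/2}\le Cq_\tau^{1/2}.$$

Alice replaces an escaping profile by zero, and from now on $A$ denotes the modified profile. Escape is independent of $X$, so this adds $q_\tau-\rho_\tau$ to (9). Averaging over $\tau$ gives (8), with
$$\Psi=\Theta+w_0\int_0^D(q_\tau-\rho_\tau)\,d\tau,\qquad\Theta=\int_0^DT(X(t))\,dt.$$
The bounds above give $\|\Psi-\Theta\|_2\le C$ uniformly in $D$. Lemma 1(c) gives $\|\Theta\|_2^2/D\to\Gamma_2^2$. Therefore
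$$\Gamma^{(D)}:=\frac{\mathbb E[\Theta\Psi]}{\|\Psi\|_2\sqrt D}\longrightarrow\Gamma_2\qquad(D\to\infty). \tag{10}$$
In Model 1 the same ratio equals $\Gamma_1$.

*Step 3: covertness.* Fix $0<\theta<\theta_\delta$ and put $p=\theta w_0D/(\|\Psi\|_2\sqrt F)$. Let $\Psi_k$ be $\Psi$ evaluated on frame $k$. The likelihood ratio of the entire received power path is
$$\mathsf{LR}=\prod_{k=1}^F\Big(1+\frac{\theta\Psi_k}{\|\Psi\|_2\sqrt F}\Big). \tag{11}$$
In Model 1 this follows from independence. In Model 2, Alice does not change the power at frame boundaries, so $\mathbb E[\Psi\mid X(0),X(D)]=0$. Thus (8) is also the conditional likelihood ratio given the two boundary values. Given all boundary values, the frames are independent under both hypotheses, which proves (11).

Under $\mathrm H_0$, the $\Psi_k$ are stationary, ergodic, square-integrable martingale differences whose law does not depend on $n$. In particular, $\max_k|\Psi_k|/\sqrt F\to0$ in probability. Expand $\log\mathsf{LR}$ to second order. The central limit theorem for such differences [16] and the ergodic theorem give $\log\mathsf{LR}\Rightarrow\mathcal N(-\theta^2/2,\theta^2)$. The total variation distance therefore satisfies
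$$\mathbb E_0(1-\mathsf{LR})_+\to2\Phi(\theta/2)-1<\delta.$$

*Step 4: reliability.* By Lemma 1(a) and (8), the mean contribution of an active frame to (7) is
$$(1+o(1))\,B\,\mathbb E[\Theta\Psi]/(w_0D).$$
Indeed, in Model 1 it equals $B\,\mathbb E\varphi(\xi)=B\,\mathbb ET(X+\xi)$. In Model 2 it is $B$ times a Riemann sum for the continuous function $t\mapsto\mathbb E\varphi(A(t))=\mathbb ET(X(t)+A(t))$. Multiplying by $Fp$ gives
$$\mathbb E\imath=(1+o(1))\,\theta\Gamma^{(D)}B\sqrt M.$$

The powers have uniformly bounded second moments, so each frame's contribution has second moment at most $CpB^2$. By Lemma 2, $\operatorname{Var}\imath\le CB^2\sqrt M=o(B^2M)$. Chebyshev's inequality and Lemma 3(a) now give codes with $\log K=(1-o(1))\mathbb E\imath$ and vanishing error. Let $\theta\uparrow\theta_\delta$ and, in Model 2, let $D\to\infty$ using (10). ∎

### C. Converse (Upper Bound)

**Theorem 2 (Upper bound).** *Let $M\to\infty$ and $\delta\in(0,1)$.*

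*(a) In Models 1 and 2, if $B/\log n\to\infty$, then*
$$\lim_{\epsilon\downarrow0}\limsup_{n\to\infty}\frac{L(n,\epsilon,\delta)}{n/\sqrt M}\le\theta_\delta\Gamma.$$

*(b) In Model 1 with any $B$, $L(n,\epsilon,\delta)=O(n/\sqrt M)$ whenever $\epsilon+\delta<1$.*

*Proof.* We first prove (a). In Model 1 put $\ell=B$. In Model 2 put $\ell=\lceil\max\{B/M,\sqrt{B\log n}\}\rceil$, which is $o(B)$, and partition the symbols into cells with $\ell\le\ell_j\le2\ell$. In both models there are at most $M^2$ cells and $\ell/\log n\to\infty$. For every time $t$ in cell $j$,
$$\|\hat X_j^0-X(t)\|_2=o(1) \tag{12}$$
uniformly. The sampling error is $O(\ell^{-1/2})$, and in Model 2 the variation of $X$ within a cell adds $O(\sqrt{\ell/B})$.

Fix $\theta>\theta_\delta$ and a small $\eta>0$. Let $T_\eta(x)=T(x)+\eta(x-1)$, continued along its tangent for $x<0$. Its derivative is bounded and Lipschitz. Define $\Gamma(\eta)$ as in Lemma 1(c), with $T_\eta$ in place of $T$. Then $\Gamma(\eta)\to\Gamma$ as $\eta\to0$. Put
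$$I(f)=\sum_j\ell_j\big(c(a_j)+\eta a_j\big),\qquad\Lambda=\theta\,\Gamma(\eta)\sqrt{nB},$$
$$\mathcal L=\{f:\ I(f)\le\Lambda,\ \max_ja_j\le M^{1/4}\}.$$
Willie computes $G=\sum_j\ell_jT_\eta(\hat X_j)$. Let $G^0$ be its value for $f=0$. He raises an alarm if
$$G>\mathbb EG^0+\Lambda/2\qquad\text{or}\qquad\max_j\hat X_j>M^{1/8}.$$

*Step 1: false alarms.* By (12) and Lemma 2, the variance of $G^0-B\int_0^MT_\eta(X(t))\,dt$ is $o(nB)$. The integrals over unit intervals are i.i.d. in Model 1. In Model 2 they are stationary and square-integrable with exponentially decaying maximal correlation, which suffices for the central limit theorem [17]. Hence
$$(G^0-\mathbb EG^0)/\sqrt{nB}\Rightarrow\mathcal N(0,\Gamma(\eta)^2). \tag{13}$$
The $\hat X_j^0$ have bounded 24th moments, so the second alarm has probability at most $CM^2M^{-3}$. Thus $\mathbb P_{FA}\to\Phi(-\theta/2)$.

*Step 2: detection.* In these models $Y_j=a_jH$, where $H$ is constant over the cell, has mean one, and is positive almost surely. By (6), $\mathbb E\chi_j^2\le Ca_j/\ell$. Suppose some $a_j>M^{1/4}$. Then $\hat X_j\ge a_jH-|\chi_j|-\sigma^2$ exceeds $M^{1/8}$ with probability tending to one, uniformly in $f$.

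Now suppose that $\max_ja_j\le M^{1/4}$ and $I(f)>\Lambda$. Taylor's formula and the sign symmetry give
$$\mathbb ET_\eta(\hat X_j)=\mathbb ET_\eta(\hat X_j^0+a_jH)+O(a_j/\ell).$$
The map $x\mapsto T_\eta(x+y)-T_\eta(x)$ is $Cy$-Lipschitz, and $H$ is independent of $(\hat X_j^0,X(t))$. By (12) and Lemma 1(a),
$$\mathbb E[T_\eta(\hat X_j)-T_\eta(\hat X_j^0)]=c(a_j)+\eta a_j+o(1)\,a_j .$$
Since $\eta$ is fixed, it follows that $\mathbb E[G-G^0]=(1+o(1))I(f)$.

Each difference in brackets has second moment at most $C(a_j^2+a_j)\le CM^{1/4}a_j$. Lemma 2 gives
$$\operatorname{Var}(G-G^0)\le CBM^{1/4}I(f)\le CM^{-1/4}I(f)^2.$$
So $G-G^0\ge(1-o(1))\Lambda$ with probability tending to one. By (13), every $f\notin\mathcal L$ is detected with probability at least $\Phi(\theta/2)-o(1)$, uniformly in $f$.

*Step 3: decoding.* Let $\eta'=\eta/\mathbb ES^2$. For $f\in\mathcal L$, use the profile equal to $b_j=\eta'\lfloor a_j/\eta'\rfloor$ throughout cell $j$. We have $|c''|\le\mathbb ES^2$ and $(a_j-b_j)^2\le\eta'a_j$. Hence (7) gives
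$$\mathbb E\imath=\sum_j\ell_j\big[c(b_j)+(a_j-b_j)c'(b_j)\big]\le I(f)\le\Lambda.$$
By Minkowski's inequality, the contribution of cell $j$ has $L^2$ norm at most $C\ell_j(a_j+\sqrt{a_j})$. Lemma 2 then gives $\operatorname{Var}\imath\le CBM^{1/4}\Lambda=o(\Lambda^2)$.

The nonnegative integers $b_j/\eta'$ sum to at most $\Lambda/(\eta\eta'\ell)$. The number of profiles is therefore at most
$$\Pi=(n+1)^{\Lambda/(\eta\eta'\ell)}=e^{o(\Lambda)}.$$
Apply Lemma 3(b) with $\lambda=(1+\eta)\Lambda$. For every $\epsilon$ below the positive number $2\Phi(\theta/2)-1-\delta$, it gives $\log K\le(1+\eta+o(1))\Lambda$. Letting $\epsilon\downarrow0$, then $\eta\downarrow0$ and $\theta\downarrow\theta_\delta$, proves (a).

For (b), replace $T_\eta(x)$ by $x$ and $I(f)$ by $\|f\|^2$, and take $\Lambda=\theta\sqrt{nB}$. Now $\mathbb E[G-G^0]=\|f\|^2$ exactly, and $\operatorname{Var}G^0\le CnB$. The peak test and the variance bounds of Steps 2 and 3 remain valid for every $B$. Chebyshev's inequality gives $p_1-p_0\ge1-C/\theta^2-o(1)$, which exceeds $\epsilon+\delta$ by a fixed margin for large $\theta$. Use the single profile $b=0$, for which $\mathbb E\imath=w_0\|f\|^2$. Lemma 3(b) with $\lambda=2w_0\Lambda$ completes the proof. ∎

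### D. Lower Bound When All Links Are Gauss–Markov

In the rest of this section $M>0$ is fixed, and constants may depend on it. Under block fading this is the regime of [8], where $L=\Omega(n)$.

**Theorem 3 (Lower bound).** *In Model 3 with $M$ fixed, $L(n,\epsilon,\delta)=\Omega(n^{3/4})$ for all $\epsilon,\delta\in(0,1)$.*

*Proof.* Alice uses the code of Lemma 3(a) with constant power $a=c_0n^{-1/4}$. We show that the received power $X+aH$ is nearly that of a slightly perturbed jammer link. For a random power path $y$, let $P[y]$ be the law of samples that are conditionally independent $\mathcal{CN}(0,\sigma^2+y_i)$. We must compare $P[X+aH]$ with $P[X]$.

Like planar Brownian motion, $g$ almost surely avoids zero. So some compact set $\mathcal K\subset\{(g,h):g\ne0\}$ contains $(g(t),h(t))$ for all $t\in[0,M]$ with probability at least $1-\delta/2$. Define $\psi(t)$ by multiplying
$$g\big(\sqrt{1+a|h|^2/|g|^2}-1\big)$$
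by a smooth cutoff that equals one on $\mathcal K$ and has compact support in $\{g\ne0\}$. Then $\psi/a$ is a bounded Lipschitz function of $(g,h)$, uniformly in $a\le1$. On $\mathcal K$ we have $|g+\psi|^2=X+aH$. Thus $P[X+aH]$ is within total variation distance $\delta/2$ of $P[|g+\psi|^2]$.

Let $\Delta=n^{-1/2}$, and for $t\ge-1$ put
$$\tilde\psi(t)=\frac{\min(1,t+1)}{\Delta}\int_{t-\Delta}^t\psi(s)\,ds,\qquad\tilde g=g+\tilde\psi.$$
For $t\ge0$, the $L^4$ norm of $\tilde\psi(t)-\psi(t)$ is at most $Ca\sqrt\Delta$. The relative entropy between $\mathcal{CN}(0,v_1)$ and $\mathcal{CN}(0,v_2)$ is at most $(v_1-v_2)^2/(v_1v_2)$. Since $\sigma^2>0$, convexity gives
$$\mathcal D\big(P[|g+\psi|^2]\,\big\|\,P[|\tilde g|^2]\big)\le Cna^2\Delta=Cc_0^2.$$

Next, $\tilde g(-1)=g(-1)$ and $d\tilde g=-\frac12\tilde g\,dt+d\omega+\mu\,dt$, where $\mu=\tilde\psi'+\tilde\psi/2$. For each $n$ this drift is bounded and adapted, and $\mathbb E|\mu(t)|^2\le Ca^2/\Delta$. Girsanov's theorem and data processing give
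$$\mathcal D\big(P[|\tilde g|^2]\,\big\|\,P[X]\big)\le\mathbb E\int_{-1}^M|\mu|^2dt\le Cc_0^2.$$
By Pinsker's inequality and the triangle inequality, the total variation distance is at most $\delta/2+Cc_0$. This is at most $\delta$ for small $c_0$.

At Bob, continuity of the fading paths gives
$$\frac1{an}\sum_i\log(1+aS_i)\to\frac1M\int_0^MS(t)\,dt>0\quad\text{almost surely}.$$
The remaining part of (7) is centered and has variance at most $2w_0an$. Hence $\mathbb P(\imath\le c_1an)\le\epsilon/2$ for some $c_1>0$ and all large $n$. Lemma 3(a) completes the proof. ∎

### E. Converse When All Links Are Gauss–Markov

We use the Carbery–Wright inequality [18]: a nonzero real polynomial $W$ of degree at most 8 in a Gaussian vector of any dimension satisfies
$$\mathbb P(|W|\le s)\le C\,(s/\|W\|_2)^{1/8}, \tag{14}$$
with an absolute constant $C$.

**Theorem 4 (Upper bound).** *In Model 3 with $M$ fixed, there is $\delta_0=\delta_0(M,\sigma^2)>0$ such that $L(n,\epsilon,\delta)=O(n^{3/4})$ whenever $\epsilon,\delta\le\delta_0$.*

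*Proof.* Let $\ell=\lfloor\sqrt n\rfloor$ and $\Delta=\ell/B$. Both $\Delta$ and $1/\ell$ are of order $n^{-1/2}$. Partition the symbols into $O(1/\Delta)$ consecutive pairs of cells of length $\ell$, followed by one unpaired cell of length in $[\ell,3\ell)$. Pair $k$ starts at time $t_k$. For any quantity $x_j$ indexed by cells, write
$$x_k^-=x_{2k}-x_{2k-1},\qquad x_k^+=(x_{2k}+x_{2k-1})/2.$$
We write $O_*(s)$ for a random variable whose $L^q$ norm is at most $C_qs$ for every finite $q$. Willie computes
$$W=\sum_k\Big[(\hat X_k^-)^2-\frac43\Delta\hat X_k^+-\frac2\ell(\sigma^2+\hat X_k^+)^2\Big].$$
Each term compares a squared change in power with the value predicted from the power level. Notice that $W$ is a polynomial of degree at most 8 in the Gaussian variables $(g_i,h_i,J_i,N_i)$.

*Step 1: $W$ is small under $\mathrm H_0$.* Let $\mathcal F_k$ contain the fading and the $z_i$ up to time $t_k$, and put $x=X(t_k)$. For $0\le s\le2\Delta$, the equation of $g$ gives
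$$X(t_k+s)=x+\sqrt{2x}\,\omega_1(s)+O_*(\Delta),$$
where $\omega_1$ is a standard real Brownian motion independent of $\mathcal F_k$. For either cell of the pair,
$$\hat X_j^0=\frac1\ell\sum_{i\in j}X_i+\frac{\sigma^2+x}\ell\sum_{i\in j}(|z_i|^2-1)+O_*(\Delta).$$
The last error is $\ell^{-1}\sum_i(X_i-x)(|z_i|^2-1)$. It is $O_*(\sqrt{\Delta/\ell})$ because its terms are independent and centered given $g$.

The difference of two consecutive cell averages of $\omega_1$ has variance $(2\ell^2+1)/(3\ell B)=\frac23\Delta+O(\Delta^3)$. Hence $\hat X_k^-=\zeta_k+O_*(\Delta)$, where $\zeta_k=O_*(\sqrt\Delta)$ is $\mathcal F_{k+1}$-measurable and
$$\mathbb E[\zeta_k^2\mid\mathcal F_k]=\frac43\Delta x+\frac2\ell(\sigma^2+x)^2+O_*(\Delta^3).$$
Also $\hat X_k^+=x+O_*(\sqrt\Delta)$. The $k$th term of $W$ is therefore $\zeta_k^2-\mathbb E[\zeta_k^2\mid\mathcal F_k]+O_*(\Delta^{3/2})$. The martingale differences are orthogonal and are $O_*(\Delta)$. Summing over the pairs gives
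$$\|W\|_2\le C\sqrt\Delta\le Cn^{-1/4}\qquad\text{under }\mathrm H_0. \tag{15}$$

*Step 2: codewords without high peaks.* Suppose all $a_j\le a_*$, where $a_*\le1$ will be chosen below. Put
$$r=\sum_k(a_k^-)^2,\qquad\bar a=\Delta\sum_ka_k^+\ge\frac{\|f\|^2-3\ell}{2B}.$$
Let $v=1+\sigma^2$. We have $\mathbb E\hat X_j^0=1$, and (6) gives $\mathbb E[\chi_j^2\mid h]=2vY_j/\ell$. Expand $W$ using (5) and the sign symmetry. The terms $4vY_k^+/\ell$ cancel, leaving
$$\mathbb E[W\mid h]-\mathbb E_0W=\sum_k\Big[(Y_k^-)^2-\Big(\frac43\Delta+\frac{2v}{\ell^2}\Big)Y_k^+-\frac2\ell(Y_k^+)^2\Big]. \tag{16}$$

Minkowski's inequality gives $Y_k^\pm=a_k^\pm H(t_k)+O_*(a_k^+\sqrt\Delta)$. Moreover,
$$\Delta\sum_k(a_k^+)^2\le a_*\bar a,\qquad\sqrt\Delta\sum_k|a_k^-|a_k^+\le\sqrt{a_*r\bar a}.$$
So (16) differs in $L^2$ by at most $C(\sqrt{a_*}+\sqrt\Delta)(r+\bar a)$, with $C$ independent of $a_*$, from
$$W_1=\sum_k\Big[(a_k^-)^2H(t_k)^2-\frac43\Delta a_k^+H(t_k)\Big].$$

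The mean of $W_1$ is $2r-\frac43\bar a$. Alice can make it vanish by varying her power, but she cannot make $W_1$ itself small. To see this, let $\mathsf p(x)=1-2x+x^2/2$. For a unit exponential $H$,
$$\mathbb E\mathsf p(H)=\mathbb E[H\mathsf p(H)]=0,\qquad\mathbb E[H^2\mathsf p(H)]=2,\qquad\mathbb E\mathsf p(H)^2=1.$$
Now $\mathbb E[H(t)\mid H(0)]$ is affine in $H(0)$, and $\mathbb E[H(t)^2\mid H(0)]$ is quadratic with leading coefficient $e^{-2t}$. Therefore $\mathbb E[W_1\mathsf p(H(0))]\ge2e^{-2M}r$, and
$$\|W_1\|_2\ge\max\{|2r-\tfrac43\bar a|,\ 2e^{-2M}r\}\ge c_2(r+\bar a)$$
for some $c_2=c_2(M)>0$.

Fix $a_*$ so small that the approximation error is at most $c_2(r+\bar a)/2$ for large $n$. Conditional expectation contracts the $L^2$ norm, and (15) bounds $|\mathbb E_0W|$. Thus, when $f$ is sent,
$$\|W\|_2\ge c_3\|f\|^2/n-Cn^{-1/4} \tag{17}$$
with $c_3>0$.

*Step 3: codewords with a high peak.* Let $X^*=\max_{[0,M]}X$. Choose $x_*>0$ with $\mathbb P(X^*=x_*)=0$ and $p_*:=\mathbb P(X^*>x_*)\le1/2$.

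Let $s_j$ be the starting time of cell $j$, including the unpaired cell. Then $\hat X_j^0=X(s_j)+O_*(\sqrt\Delta)$. A fourth-moment union bound over the $O(1/\Delta)$ cells, together with path continuity, gives $\mathbb P_0(\max_j\hat X_j>x_*)\to p_*$.

For any $f$ we have $\chi_j\ge-Y_j/2-\chi_j^2/(2Y_j)$, where the ratio is read as zero if $Y_j=0$. By (6), $\chi_j^2/Y_j=O_*(\Delta)$. The same union bound shows that
$$\max_j\hat X_j\ge\max_j\big(X(s_j)+Y_j/2\big)-o_{\mathbb P}(1),$$
uniformly in $f$.

Suppose $a_j>a_*$ for some $j$. Since $Y_j=a_j(H(s_j)+O_*(\sqrt\Delta))$, the event $H(s_j)>4x_*/a_*$ implies $Y_j>3x_*$, except with probability $o(1)$. That event is independent of $X^*$. Hence
$$\mathbb P\big(\max_j\hat X_j>x_*\big)\ge p_*+\kappa-o(1),\qquad\kappa:=\tfrac12e^{-4x_*/a_*}. \tag{18}$$

*Step 4: the combined test.* Willie raises an alarm if $\max_j\hat X_j>x_*$ or $|W|>C_0n^{-1/4}$. By (15), we can fix $C_0$ so that $\mathbb P_{FA}\le p_*+\kappa/2+o(1)$.

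Let $\mathcal L=\{f:\|f\|^2\le C_1n^{3/4}\}$. Since $p_*+\kappa<1$, (14) and (17) let us fix $C_1$ so that each $f\notin\mathcal L$ with $\max_ja_j\le a_*$ is detected with probability at least $p_*+\kappa$. The other codewords outside $\mathcal L$ are covered by (18). Thus $p_1-p_0\ge\kappa/2-o(1)$.

For $f\in\mathcal L$ and $b=0$, (7) gives $\mathbb E|\imath|\le w_0\|f\|^2+\sqrt{2w_0}\|f\|\le Cn^{3/4}$. By Markov's inequality, we can take $\lambda=C_2n^{3/4}$ with $\mathbb P(\imath>\lambda)\le\kappa/20$. Put $\delta_0=\kappa/5$. For $\epsilon,\delta\le\delta_0$, Lemma 3(b) yields $e^\lambda/K\ge\kappa/20-o(1)$. Hence $\log K=O(n^{3/4})$. ∎

## IV. Numerical Evaluation

We evaluate the constants and compare them with what an analysis based on the power detector would predict. All values come from the formulas above. Expanding (4) in powers of $r$ gives
$$\Gamma_1^2=\sum_{k\ge1}m_k^2,\qquad\Gamma_2^2=2\sum_{k\ge1}\frac{m_k^2}k,\qquad m_k=\int_0^\infty\frac{u^{k-1}w(u)}{(1+u)^k}\,du.$$

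Take $\beta=1$, so that Bob and Willie have the same average signal-to-jamming ratio. As the jammer's power grows, $\gamma\downarrow0$ and $m_k\uparrow1/k$. The limits are as follows.

| Model | Limit of $\Gamma$ | Throughput at $\delta=0.1$, in nats |
|---|---|---|
| 1 | $\pi/\sqrt6\approx1.283$ | $0.322\,n/\sqrt M$ |
| 2 | $\sqrt{2\zeta(3)}\approx1.551$ | $0.390\,n/\sqrt M$ |

Now suppose that Willie only thresholds the total energy, in Model 1 with $M\to\infty$ and $B/\log n\to\infty$. Let Alice use a Gaussian codebook of constant power $\theta/\sqrt M$, with $\theta<\theta_\delta$. The energy is asymptotically normal with variance $(1+o(1))nB$ under both hypotheses, and its mean shifts by $\theta\sqrt{nB}$. Alice is therefore $\delta$-covert against this detector, while Bob receives $n\,c(\theta/\sqrt M)\sim\theta w_0n/\sqrt M$ nats.

For $\beta=1$, $w_0$ grows like $\log(1/\gamma)$, whereas $\Gamma_1\le\pi/\sqrt6$. Against the power detector, the throughput constant thus grows without bound with the jammer's power. Against the optimal detector it saturates. At $\gamma=10^{-3}$ we have $w_0\approx6.34$, so assuming a power detector overstates the throughput by a factor greater than $4.9$.

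## V. Conclusion

We determined the covert throughput provided by a constant-power jammer over many long fades, with an unlimited key and fading known to Bob. In the limit of small decoding error it is $\theta_\delta\Gamma n/\sqrt M$. This holds under Rayleigh block fading, and under Gauss–Markov jammer fading when Alice's links do not fade.

Over a fixed number of coherence times, the fading model changes the order of growth. Block fading permits a linear number of nats. Gauss–Markov fading on all links permits only $\Theta(n^{3/4})$ at small tolerances.

We have not determined the constant when $B=O(\log n)$, or the throughput in Model 3 when $M$ grows or the tolerances are large. Smooth Doppler spectra and the minimum key length also remain open.
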